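\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[1]{\langle#1\rangle}
\newcommand{\Div}{\nabla\cdot}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Well-Posedness and Robust Preconditioning\\
for the Neumann Problem in Linear Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuchta, Mardal and Mortensen showed that the Lagrange multiplier formulation of
the Neumann problem of linear elasticity is well-posed. They also showed that the
sum of the stiffness and mass operators yields a preconditioner which is robust
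in the mesh and in the Lam\'e constants for $2\mu\geq1$, $\lambda\geq0$. We give
a short proof for bounded, connected Lipschitz domains in $\reals^3$ and
conforming spaces that contain the rigid motions. The saddle point operator is a
Riesz map composed with an exchange of two rigid motions, so Brezzi theory is not
needed. Korn's inequality, which carries the analytic difficulty, is proved
rather than quoted, using the fundamental theorem of calculus, Plancherel's
theorem and weak compactness. The same approach covers the mixed formulations,
where a weight on the pressure makes the bounds uniform for $2\mu\geq1$,
$0<\lambda\leq\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns an elastic body $\Omega\subset\reals^3$ which is loaded by a
volume force $f$ and a traction $h$ and is nowhere clamped. With Lam\'e constants
$\mu>0$, $\lambda\geq0$ and strain
$\epsilon(u)=\tfrac12(\nabla u+(\nabla u)^\top)$, the displacement satisfies
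\begin{equation}\label{eq:strong}
\begin{aligned}
-\Div\sigma(u)&=f &&\text{in }\Omega,\\
\sigma(u)&=2\mu\epsilon(u)+\lambda(\Div u)I &&\text{in }\Omega,\\
\sigma(u)\cdot n&=h &&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
These equations do not detect rigid motions. A solution therefore requires loads
with zero resultant force and torque, and it is never unique.

Kuchta, Mardal and Mortensen \cite{KMM} remove the rigid motions with a Lagrange
multiplier and study the resulting system by operator preconditioning \cite{MW}.
We take their main result to be \cite[Theorems 3.2, 3.6, 3.7]{KMM}: the system is
well-posed, an ideal preconditioner $\mathcal B_E$ gives condition number one,
and a practical preconditioner $\mathcal B_M$ is parameter robust. Their proof
quotes two Korn inequalities, derives two auxiliary lemmas, and verifies the four
Brezzi conditions in each of three norms. For nearly incompressible materials
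they also use the theory of saddle point problems with a penalty term, and
elliptic regularity on a smooth domain.

Well-posedness of the multiplier system implies Korn's inequality, see
Remark~\ref{rk:converse}. An argument which quotes the inequality thus leaves out
the hard step, and complete proofs have to be compared on this step as well.
Several routes to the inequality are known, see the survey in \cite{DS}. It
follows quickly from the lemma of J.-L.~Lions \cite{DL,Ciarlet}, but the
difficulty then lies in that lemma. Nitsche \cite{Nitsche} constructs an
extension operator which controls the strain, and the concise argument of Di
Fratta and Solombrino \cite{DS} takes such an extension as given. The shortest
earlier complete proof known to us is that of Kondratiev and Oleinik \cite{KO}.
It combines an auxiliary boundary value problem, interior estimates for harmonic
functions and a weighted inequality of Hardy type. Conti's recent notes
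\cite{Conti} follow a similar plan with a Whitney covering.

Closest to our argument are the integral representations of Gobert
\cite{Gobert}, Smith \cite{Smith} and Reshetnyak \cite{Resh}, which are estimated
as singular integrals. Isett, Mao, Oh and Tao \cite{IMOT} have developed the
underlying idea, recovery along curves followed by smooth averaging, into a
general theory. Dur\'an \cite{Duran} showed that for the related Bogovskii
operator the Fourier transform can replace singular integral theory in $L^2$. We
borrow both ideas. On the algebraic side, Greif and Sch\"otzau \cite{GS}, see
also \cite{GGV}, showed that an augmented block preconditioner leaves just two
eigenvalues when the nullity of the leading block equals the number of
constraints. Our identity \eqref{eq:swap} is an explicit operator form of this
fact.

The proof given here has two steps. First, we integrate the strain along a
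segment and average the resulting \emph{scalar} identity against the
\emph{gradient} of a bump function. This recovers the whole displacement through
convolutions with smooth kernels, and Korn's inequality comes down to
$\int_0^1(1+ts)^{-2}\dd t=(1+s)^{-1}$. The rotation field and the second
derivatives of $u$ never appear. Neither do singular kernels, auxiliary boundary
value problems, weighted inequalities, Sobolev extension operators or Rellich's
theorem. We have not seen the argument in this form elsewhere. It gives only the
$L^2$ inequality, which is the one required. Second, we invert the saddle point
operator by inspection, and this replaces all three applications of Brezzi
theory.

Notation is fixed and Korn's inequality is proved in \S\ref{sec:prelim}. The main
theorem follows in \S\ref{sec:lagrange}. Section~\ref{sec:mixed}, on which the
main theorem does not depend, treats the two mixed formulations of
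\cite[\S6]{KMM}, and \S\ref{sec:fin} sums up.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\Omega\subset\reals^3$ is a bounded, connected open set with
Lipschitz boundary. This is the setting of the Korn inequalities quoted in
\cite{KMM}. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and
norm of $L^2(\Omega)$, and $\norm{\cdot}_1$ for the norm of $V=[H^1(\Omega)]^3$.
A prime marks a dual space or a dual norm, and $\pair{\cdot,\cdot}$ is the
duality pairing. The Fourier transform is
$\hat g(\xi)=\int\exp(-\mathrm ix\cdot\xi)g(x)\dd x$.

The kernel of $\epsilon$ in $V$ is the space
$Z=\{x\mapsto c+d\times x;\ c,d\in\reals^3\}$ of rigid motions.\footnote{This
familiar fact can also be read off from \eqref{eq:segment}. If $\epsilon(z)=0$,
then $(x-x')\cdot(z(x)-z(x'))=0$ for almost all $x,x'$ in any ball contained in
$\Omega$. Integration against $\nabla\rho(x')$, with $\rho$ a bump function of
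integral one in that ball, shows that $z$ is affine there.} We split
$u=u_Z+u_\perp$, where $u_Z$ is the $L^2$ projection of $u$ onto $Z$, and set
$Z^\perp=\{u\in V;\ u_Z=0\}$. The fields $u$ and $u_\perp$ have the same strain
and the same divergence. Moreover
$\norm{\Div u}\leq\sqrt3\norm{\epsilon(u)}\leq\sqrt3\norm{u}_1$.

The boundary enters only through the following property. There are finitely many
pairs $(U,B)$ of an open set $U\subset\Omega$ and an open ball
$B\subset\reals^3$ such that the sets $U$ cover $\Omega$ and
\begin{equation}\label{eq:cone}
x+ty\in\Omega\qquad\forall x\in U,\ y\in B,\ t\in[0,1].
\end{equation}
Indeed, within some distance $2r$ of a boundary point, $\Omega$ is given in
suitable coordinates by $x_3>g(x_1,x_2)$, where $g$ has Lipschitz constant $L$.
Let $U$ be the part of $\Omega$ within distance $r$ of the point, and let $B$ be
any ball in $\{y;\ \abs y<r,\ y_3>L\abs{(y_1,y_2)}\}$. At an interior point two
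small balls will do. Since $\overline\Omega$ is compact, finitely many pairs
suffice.

\begin{lemma}[Korn's inequality]\label{lm:korn}
There is a constant $K=K(\Omega)$ such that
\begin{equation}\label{eq:korn}
\norm u_1^2\leq K\left(\norm{\epsilon(u)}^2+\norm{u_Z}^2\right)
\qquad\forall u\in V.
\end{equation}
\end{lemma}

\begin{proof}
Regard $u$ and $e=\epsilon(u)$ as $L^2$ functions on $\reals^3$ which vanish
outside $\Omega$, and fix a pair $(U,B)$ from \eqref{eq:cone}. The derivative of
$t\mapsto y\cdot u(x+ty)$ is $y\cdot e(x+ty)y$. Hence, for $y\in B$ and almost
every $x\in U$,
\begin{equation}\label{eq:segment}
y\cdot u(x)=y\cdot u(x+y)-\int_0^1y\cdot e(x+ty)y\dd t.
\end{equation}
(If $u$ is not smooth, mollify it: as $x$ ranges over a compact subset of $U$,
the segments stay in a compact subset of $\Omega$.) Take $\rho\in C_c^\infty(B)$
with $\int\rho=1$. Integration by parts gives
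$-\int\nabla\rho(y)\,(y\cdot c)\dd y=c$ for every $c\in\reals^3$. Integrating
\eqref{eq:segment} against $-\nabla\rho$ therefore shows that $u$ agrees almost
everywhere on $U$ with
\begin{equation}\label{eq:rep}
G(x)=\int_0^1\!\!\int\nabla\rho(y)\,\bigl(y\cdot e(x+ty)y\bigr)\dd y\dd t
-\int\nabla\rho(y)\,\bigl(y\cdot u(x+y)\bigr)\dd y,
\end{equation}
which is an $L^2$ function on all of $\reals^3$.

For $k\in C_c^\infty$ and $g\in L^2$, the function
$x\mapsto\int k(y)g(x+ty)\dd y$ has Fourier transform
$\hat k(-t\xi)\hat g(\xi)$. The kernels in \eqref{eq:rep} are
$k=y_jy_m\partial_i\rho$ and $k=y_j\partial_i\rho$. They belong to $C_c^\infty$,
so $\abs{\hat k(\xi)}\leq C(1+\abs\xi)^{-3}$. Since
\[
\int_0^1\frac{\mathrm dt}{(1+t\abs\xi)^3}
\leq\int_0^1\frac{\mathrm dt}{(1+t\abs\xi)^2}=\frac1{1+\abs\xi},
\]
we obtain
$(1+\abs\xi)\abs{\hat G}\leq C\abs{\hat e}+C(1+\abs\xi)^{-2}\abs{\hat u}$. By
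Plancherel's theorem this bounds $G$ in $H^1(\reals^3)$, and hence $u$ in
$H^1(U)$. Summing over the sets $U$ gives
\begin{equation}\label{eq:almost}
\norm u_1^2\leq C\norm{\epsilon(u)}^2
+C\int_{\reals^3}\frac{\abs{\hat u(\xi)}^2}{(1+\abs\xi)^4}\dd\xi,
\qquad C=C(\Omega).
\end{equation}

The last term is removed by the usual contradiction argument. If \eqref{eq:korn}
fails, there are $u_n$ with $\norm{u_n}_1=1$, $\norm{\epsilon(u_n)}\to0$ and
$\norm{(u_n)_Z}\to0$. A subsequence converges weakly in $V$, and its limit lies
in $Z\cap Z^\perp=\{0\}$. As $\Omega$ is bounded, along this subsequence
$\hat u_n\to0$ pointwise and $\abs{\hat u_n}\leq\abs\Omega^{1/2}$. By dominated
convergence the right hand side of \eqref{eq:almost} tends to zero, whereas the
left hand side equals one.
\end{proof}

\section{Lagrange multiplier formulation}\label{sec:lagrange}
Let $X$ be a closed subspace with $Z\subset X\subset V$, and let $W=X\times Z$.
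The choice $X=V$ gives the continuous problem, and a conforming finite element
space $X=V_h$ gives the discrete one. Put
\[
a(u,v)=2\mu(\epsilon(u),\epsilon(v))+\lambda(\Div u,\Div v)
\]
and define $\mathcal A:W\to W'$ by
\begin{equation}\label{eq:A}
\pair{\mathcal A(u,p),(v,q)}=a(u,v)-(p,v)-(u,q).
\end{equation}
The multiplier formulation of \eqref{eq:strong} reads $\mathcal A(u,p)=(l,0)$,
where $\pair{l,v}=(f,v)+\int_{\partial\Omega}h\cdot v\dd s$.

The two preconditioners of \cite{KMM} come from the forms
\begin{equation}\label{eq:inner}
(u,v)_E=a(u,v)+(u_Z,v_Z),\qquad(u,v)_M=a(u,v)+(u,v).
\end{equation}
Both are extended to $W$ by adding the $L^2$ product of the multipliers, and
$\mathcal B_E,\mathcal B_M:W'\to W$ are the corresponding Riesz maps. With $K$
from Lemma~\ref{lm:korn} we set
\[
\kappa=1+\frac K{2\mu}.
\]

\begin{theorem}\label{thm:main}
Let $\mu>0$ and $\lambda\geq0$. Then $\norm\cdot_E$ and $\norm\cdot_M$ are norms
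on $V$ equivalent to $\norm\cdot_1$, and $\mathcal A:W\to W'$ is an isomorphism.
In particular, $\mathcal A(u,p)=(l,0)$ has exactly one solution for each
$l\in X'$. Moreover, for all $w\in W$,
\begin{equation}\label{eq:bounds}
\norm{\mathcal B_E\mathcal Aw}_E=\norm w_E,\qquad
\kappa^{-1}\norm w_M\leq\norm{\mathcal B_M\mathcal Aw}_M\leq\norm w_M.
\end{equation}
Thus $\mathcal B_E\mathcal A$ has condition number one. For $2\mu\geq1$ the
condition number of $\mathcal B_M\mathcal A$ is at most $1+K(\Omega)$,
independently of $\mu$, $\lambda$ and $X$.
\end{theorem}

\begin{proof}
Lemma~\ref{lm:korn}, applied first to $u$ and then to $u_\perp$, gives
\begin{gather}
K^{-1}\min(2\mu,1)\norm u_1^2\leq\norm u_E^2\leq(2\mu+3\lambda+1)\norm u_1^2,
\notag\\
\norm u_E^2\leq\norm u_M^2=\norm u_E^2+\norm{u_\perp}^2\leq\kappa\norm u_E^2.
\label{eq:EM}
\end{gather}
So the norms are equivalent, and $W$ is a Hilbert space in each of them. Let
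\[
J(u,p)=(u_\perp-p,\,-u_Z),
\]
which, up to sign, exchanges the rigid part of $u$ with the multiplier. Then
$J^2$ is the identity, and $J$ preserves
$\norm{(u,p)}_E^2=a(u_\perp,u_\perp)+\norm{u_Z}^2+\norm p^2$. Furthermore
\begin{equation}\label{eq:swap}
\bigl(J(u,p),(v,q)\bigr)_E=a(u,v)-(p,v_Z)-(u_Z,q)=\pair{\mathcal A(u,p),(v,q)},
\end{equation}
that is, $\mathcal B_E\mathcal A=J$. Hence $\mathcal A$ is an isomorphism and
$\norm{\mathcal Aw}_{E'}=\norm{\mathcal B_E\mathcal Aw}_E=\norm w_E$. Finally,
\eqref{eq:EM} implies
$\kappa^{-1/2}\norm\cdot_{E'}\leq\norm\cdot_{M'}\leq\norm\cdot_{E'}$, so that
\[
\kappa^{-1}\norm w_M\leq\kappa^{-1/2}\norm w_E
\leq\norm{\mathcal Aw}_{M'}\leq\norm w_E\leq\norm w_M.
\]
As $\norm{\mathcal Aw}_{M'}=\norm{\mathcal B_M\mathcal Aw}_M$, this proves
\eqref{eq:bounds}.
\end{proof}

The normalization $2\mu\geq1$ is the one assumed in \cite[Theorem 3.7]{KMM}, as
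stated there after the proof. Here it serves only to bound $\kappa$.

\begin{remark}[The other displacement formulations]\label{rk:other}
Let $\phi\in X$ be the Riesz representative of $l$, so that
$(\phi,v)_E=\pair{l,v}$ for all $v\in X$. This equation is the natural norm
formulation of \cite[\S5]{KMM}, and the multiplier problem has the solution
$J(\phi,0)=(\phi_\perp,-\phi_Z)$. If $l$ vanishes on $Z$, then $v=\phi_Z$ gives
$\phi\in Z^\perp$, which is \cite[Theorem 5.1]{KMM}. The Riesz theorem on
$Z^\perp$, where $(\cdot,\cdot)_E=a$, is \cite[Theorem 4.1]{KMM}. The discrete
inf-sup condition \cite[Theorem 3.3]{KMM} was not needed above. It holds with
constant $K^{-1/2}$, since $(p,p)\geq K^{-1/2}\norm p_1\norm p$ for
$p\in Z\subset X$ by \eqref{eq:korn}.
\end{remark}

\begin{remark}[Korn's inequality cannot be bypassed]\label{rk:converse}
Let $X=V$, equipped with the $H^1$ norm. For $u\in Z^\perp$ the functional
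$\mathcal A(u,0)$ has norm at most $(2\mu+3\lambda)\norm{\epsilon(u)}$. Any proof
that $\mathcal A$ is an isomorphism therefore also proves
$\norm u_1\leq C\norm{\epsilon(u)}$ on $Z^\perp$.
\end{remark}

\section{Nearly incompressible materials}\label{sec:mixed}
For large $\lambda$ the pressure $p=\lambda\Div u$ is made a separate unknown. In
this section $0<\lambda\leq\infty$, with $\infty^{-1}=0$, and the inner products
\eqref{eq:inner} are formed with $a(u,v)=2\mu(\epsilon(u),\epsilon(v))$. Estimate
\eqref{eq:EM} holds for them with the same $\kappa$.

Let $X$ be as before and let $Q$ be a closed subspace of $L^2(\Omega)$. We call
the pair $(X,Q)$ \emph{stable with constant} $\beta\in(0,1]$ if for each $p\in Q$
there is $v\in X$ with
\begin{equation}\label{eq:stable}
(p,\Div v)=\norm p^2,\qquad\beta\norm{\epsilon(v)}\leq\norm p.
\end{equation}
No boundary condition and no orthogonality is imposed on $v$. In the continuous
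case the classical choice, the gradient of the Newtonian potential, is therefore
available.

\begin{lemma}\label{lm:div}
The pair $(V,L^2(\Omega))$ is stable with constant $\beta=1$.
\end{lemma}

\begin{proof}
Extend $p$ by zero and put $\hat v=-\mathrm i\xi\abs\xi^{-2}\hat p$. The function
$\hat p$ is bounded and square integrable, and $\abs\xi^{-2}$ is locally
integrable in $\reals^3$. Hence this defines a real vector field
$v\in[L^2(\reals^3)]^3$. It satisfies $\Div v=p$ and, by Plancherel's theorem,
$\norm{\nabla v}_{L^2(\reals^3)}=\norm p$. Now restrict $v$ to $\Omega$.
\end{proof}

The single and double saddle point formulations of \cite[\S6]{KMM} are given by
the operators $\mathcal S$ on $X\times Q$ and $\mathcal D$ on
$X\times Q\times Z$, where
\begin{align*}
\pair{\mathcal S(u,p),(v,q)}
&=(u,v)_E+(p,\Div v)+(q,\Div u)-\lambda^{-1}(p,q),\\
\pair{\mathcal D(u,p,\nu),(v,q,\eta)}
&=a(u,v)+(p,\Div v)+(q,\Div u)-\lambda^{-1}(p,q)+(\nu,v)+(u,\eta).
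\end{align*}
For $N\in\{E,M\}$ we use the norms
\begin{equation}\label{eq:mixednorm}
\norm{(u,p)}_N^2=\norm u_N^2+\theta\norm p^2,\qquad
\norm{(u,p,\nu)}_N^2=\norm{(u,p)}_N^2+\norm\nu^2,\qquad
\theta=\frac1{2\mu}+\frac1\lambda.
\end{equation}
Scaling the pressure by the material parameters is customary, cf.\
\cite{MW,Herzog}. The test function in the next proof is also a standard device
for mixed methods, cf.\ \cite{BBF,Braess}.

\begin{theorem}\label{thm:mixed}
Let $\mu>0$ and $0<\lambda\leq\infty$, and let $(X,Q)$ be stable with constant
$\beta$. Then each $\mathcal T\in\{\mathcal S,\mathcal D\}$ is an isomorphism
onto the dual of its domain, and for all $w$ in that domain
\begin{equation}\label{eq:mixedbounds}
\frac{\beta^2}4\norm w_E\leq\norm{\mathcal Tw}_{E'}\leq3\norm w_E,\qquad
\frac{\beta^2}{4\kappa}\norm w_M\leq\norm{\mathcal Tw}_{M'}\leq3\norm w_M.
\end{equation}
In particular, for $2\mu\geq1$ the Riesz map of the $M$ norm gives a condition
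number of at most $12(1+K)/\beta^2$. If $l\in X'$ vanishes on $Z$ and
$\mathcal S(u,p)=(l,0)$, then $u\in Z^\perp$ and $\mathcal D(u,p,0)=(l,0,0)$.
\end{theorem}

\begin{proof}
Consider $\mathcal S$ first. We have $\lambda^{-1}\leq\theta$ and
$\norm{\Div v}\leq\sqrt{3\theta}\norm v_E$, so the Cauchy--Schwarz inequality
gives the upper $E$ bound with constant $1+\sqrt3<3$. Given $w=(u,p)$, take $v$
from \eqref{eq:stable} and let $r=\frac{\beta^2}{2\mu}v_\perp\in X$. Then
$\norm r_E^2\leq\frac{\beta^2}{2\mu}\norm p^2=(p,\Div r)$. Using
$(u,r)_E\geq-\frac12\norm u_E^2-\frac12\norm r_E^2$, we find
\[
\pair{\mathcal Sw,(u+r,-p)}
=\norm u_E^2+(u,r)_E+\Bigl(\frac{\beta^2}{2\mu}+\frac1\lambda\Bigr)\norm p^2
\geq\frac{\beta^2}2\norm w_E^2.
\]
As $\norm{(u+r,-p)}_E\leq\norm w_E+\norm r_E\leq2\norm w_E$, the lower $E$ bound
follows. Thus $\mathcal S$ is injective and has closed range. By symmetry the
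annihilator of its range is its kernel, so $\mathcal S$ is onto.

For $\mathcal D$ we again exchange two rigid motions:
\begin{equation}\label{eq:swap2}
\pair{\mathcal D(u,p,\nu),(v,q,\eta)}
=\pair{\mathcal S(u_\perp+\nu,p),(v,q)}+(u_Z,\eta).
\end{equation}
So $\mathcal D$ is the $E$-isometric involution
$(u,p,\nu)\mapsto(u_\perp+\nu,p,u_Z)$ followed by the direct sum of $\mathcal S$
and the isometry $Z\to Z'$ given by the $L^2$ product. It is therefore an
isomorphism with the same $E$ bounds. For both operators the $M$ bounds follow
from \eqref{eq:EM}, as in the proof of Theorem~\ref{thm:main}.

Finally, testing $\mathcal S(u,p)=(l,0)$ with $(u_Z,0)$ gives
$\norm{u_Z}^2=\pair{l,u_Z}=0$. Then \eqref{eq:swap2} shows that
$\mathcal D(u,p,0)=(l,0,0)$.
\end{proof}

Together with Lemma~\ref{lm:div}, the theorem gives \cite[Theorem 6.2]{KMM} and
the well-posedness of the double saddle point problem. The smooth boundary
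assumed in \cite[Lemma 6.1]{KMM} is not required.

\begin{remark}[The pressure weight]\label{rk:weight}
The mixed preconditioners of \cite{KMM} have $1$ in place of $\theta$ in
\eqref{eq:mixednorm}. This multiplies our bound on the condition number by at
most $\max(\theta,\theta^{-1})$. For fixed $\mu$ they are thus robust for
$1\leq\lambda\leq\infty$, and for the value $\mu=1$ tested there the factor is at
most $2$. Uniformity in $\mu$ does require a weight. Without one, and for
$\lambda=\infty$, the ratio $\norm{\mathcal Sw}_{M'}/\norm w_M$ equals $1$ at
$w=(z,0)$, $z\in Z$, but is at most $\sqrt{3/(2\mu)}$ at $w=(0,p)$.
\end{remark}

\begin{remark}[Finite element pairs]\label{rk:fem}
Suppose that $V_h\subset V$ contains the affine fields and that $Q_h$ contains
the constants. Suppose also that the usual Stokes inf-sup condition holds with
constant $\beta\leq1$: for each $p_0\in Q_h$ of mean zero there is
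$v_0\in V_h\cap[H_0^1(\Omega)]^3$ with $(p_0,\Div v_0)=\norm{p_0}^2$ and
$\beta\norm{\nabla v_0}\leq\norm{p_0}$. For $p=p_0+c$ with $c$ constant, take
$v=v_0+cx/3$. Since $\Div v_0$ has mean zero,
\[
(p,\Div v)=\norm{p_0}^2+\norm c^2=\norm p^2,\qquad
\norm{\epsilon(v)}^2=\norm{\epsilon(v_0)}^2+\tfrac13\norm c^2
\leq\beta^{-2}\norm p^2.
\]
So \eqref{eq:stable} holds with the same $\beta$. The bounds
\eqref{eq:mixedbounds} are therefore mesh independent for every such family that
is uniformly Stokes stable. This includes the Taylor--Hood elements used in
\cite{KMM}, under the usual mesh assumptions \cite{BBF}.
\end{remark}

\section{Conclusions}\label{sec:fin}
On a bounded, connected Lipschitz domain, the main theorem of \cite{KMM} rests on
two identities. The averaged segment formula \eqref{eq:rep} yields Korn's
inequality, and the exchange formula \eqref{eq:swap} inverts the saddle point
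operator. Together they bound the condition number for the practical
preconditioner by $1+K/(2\mu)$ on every conforming space that contains the rigid
motions. For stable pairs of spaces, one further test function extends the
argument to both mixed formulations.

\end{document}
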